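# Optimal Neural Codes for High-Dimensional Control, and the Limits of Passive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a linear system with Gaussian noise and quadratic cost can be controlled, over a finite horizon, from the spikes of $M$ Poisson neurons with bounded rates. We first show that, in any dimension, the error covariance of any spike code lies at all times above that of a single Kalman–Bucy filter whose information rate never exceeds the capacity of the population. This gives a lower bound on the cost. For $n$-dimensional systems with uniformly bounded coefficients and $M$ proportional to $n$, we then show that fixed, memoryless tuning curves attain the bound up to $o(n)$. The system may be coupled and unstable, provided its initial covariance and control penalty are uniformly nondegenerate and its actuation does not vanish. Finally, we show that action is essential. For slowly varying stationary stimuli and suitable time-dependent weights, a passive observer with fixed tuning curves needs an arbitrarily large multiple of the controller's neurons to reach the same weighted error.

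## 1 Introduction

An animal learns the state of its body from a finite number of noisy neurons, and it uses their spikes in order to act. Susemihl, Meir and Opper [1] proposed that a sensory code be judged by the control cost it makes possible. For dense populations with Gaussian tuning curves they derived this cost exactly, and they found numerically that the best tuning widths for control and for estimation differ. They regarded the unrestricted problem as intractable. Indeed, for general tuning curves the posterior is not Gaussian, and the control affects what the neurons reveal [2]. Later work from this school extends the estimation side to richer families of Gaussian tuning curves [3, 4].

This leaves two questions. What is the least cost attainable with $M$ neurons when the tuning curves are arbitrary? And do control and estimation still differ when the estimator may choose any tuning curves and is given exactly the loss that matters to the controller?

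Information theory supplies part of an answer. Under a constraint on the *total* information, linear Gaussian sensors are optimal and can be found by semidefinite programming [5, 6]; a continuous-time gain design problem is studied in [7]. A population of neurons, however, has a capacity at *each instant* [8, 9] and cannot save it for later. With a separate constraint at each time, the tight results known to us concern scalar systems or independent identical copies of them [10, 11]. They rest on the entropy power inequality, which for a vector system constrains only the determinant of the error covariance. Moreover, the encoders in these works may use memory, a clock or feedback, and a tuning curve has none of these.

We prove three results.

1. In every dimension, the whole error trajectory of any spike code is dominated, in the matrix order, by that of one Kalman–Bucy filter which respects the capacity at each instant (Theorem 1).
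2. For large systems with uniformly bounded, nondegenerate data and $M$ of order $n$, fixed tuning curves attain the resulting cost up to $o(n)$ (Theorem 2). This solves the joint problem of coding and control to leading order in that regime.
3. A passive observer of a stationary Ornstein–Uhlenbeck stimulus obeys a further inequality (Theorem 3). In suitable tasks it forces the observer to use arbitrarily many times more neurons than the controller.

Section 1.1 fixes the notation. Section 2 derives the lower bound. Section 3 constructs optimal codes for control and compares them with codes for estimation, and Section 4 discusses the results.

### 1.1 Codes for Control and Estimation

The state $X_t\in\mathbb R^n$ evolves on $[0,T]$ according to
$$dX_t=(AX_t+BU_t)\,dt+D^{1/2}dW_t,\qquad X_0\sim\mathcal N(0,\Sigma_0),$$
with $\Sigma_0\succ0$ and $D\succeq0$. It is observed through spike trains $N=(N^1,\dots,N^M)$, generated by thinning independent Poisson processes. Their rates satisfy
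$$\phi_0\le\lambda^i_t\le\phi_1,\qquad \sum_i\lambda^i_t\le M\bar\phi. \tag{1}$$
Here $0\le\phi_0<\bar\phi\le\phi_1$ are the spontaneous rate, the metabolic budget and the peak rate.

In a **tuning code**, $\lambda^i_t=f_i(X_t)$ for fixed measurable functions $f_i$. In a **general code**, $\lambda_t$ is any predictable function of the past states, the past spikes and an independent random seed. General codes thus allow memory, adaptation and top-down feedback.

Let $\mathcal Y_t$ be generated by the seed and the spikes up to time $t$. A controller is a square-integrable process $U$ adapted to $\mathcal Y$. A *passive observer* has $U=0$. The error covariance is
$$\mathcal E_t=\mathbb E\,\mathrm{Cov}(X_t\mid\mathcal Y_t).$$

All logarithms are natural. The capacity per neuron [8, 9] is
$$C=\max_{\phi_0\le r\le\bar\phi}\chi(r),\qquad \chi(r)=\frac{(\phi_1-r)\phi_0\log\phi_0+(r-\phi_0)\phi_1\log\phi_1}{\phi_1-\phi_0}-r\log r .$$

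A Lipschitz path $\Sigma_t\succ0$ starting at $\Sigma_0$ is **admissible at rate $c$** if, for almost every $t$,
$$\dot\Sigma_t=A\Sigma_t+\Sigma_tA^\top+D-\Sigma_tG_t\Sigma_t,\qquad G_t\succeq0,\qquad \tfrac12\operatorname{Tr}(G_t\Sigma_t)\le c. \tag{2}$$
This is the covariance of a Kalman–Bucy filter with sensor precision $G_t$ that gains at most $c$ nats per unit time.

## 2 Stochastic Optimal Control with Spikes

The cost is
$$J=\mathbb E\Big[\int_0^T\big(X_t^\top Q_tX_t+U_t^\top R_tU_t\big)dt+X_T^\top Q_fX_T\Big],$$
where $Q_t\succeq0$ and $R_t\succ0$ are continuous in $t$, and $Q_f\succeq0$. Let $S$ solve the Riccati equation
$$-\dot S_t=Q_t+A^\top S_t+S_tA-S_tBR_t^{-1}B^\top S_t,\qquad S_T=Q_f,$$
and put $L_t=R_t^{-1}B^\top S_t$ and $\Theta_t=L_t^\top R_tL_t$. Completing the square [12] gives
$$J=J_0+\mathbb E\int_0^T\big|R_t^{1/2}(U_t+L_tX_t)\big|^2dt\ \ge\ J_0+\int_0^T\operatorname{Tr}(\Theta_t\mathcal E_t)\,dt, \tag{3}$$
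where $J_0=\operatorname{Tr}(S_0\Sigma_0)+\int_0^T\operatorname{Tr}(DS_t)dt$ is the cost under full information. Define
$$V(c)=\inf\Big\{\int_0^T\operatorname{Tr}(\Theta_t\Sigma_t)\,dt:\ \Sigma\text{ admissible at rate }c\Big\}.$$

**Theorem 1.** *For every general code and every controller there is a path $\Sigma$, admissible at rate $MC$, such that $\Sigma_t\preceq\mathcal E_t$ for all $t\in[0,T]$. Consequently $J\ge J_0+V(MC)$.*

Throughout we write $X_t=\xi_t+\bar X_t$, where $\xi$ is the uncontrolled process and $\bar X_t=\int_0^te^{A(t-s)}BU_s\,ds$. The controller knows $\bar X_t$, so $\mathcal E_t$ is also the error covariance of $\xi_t$. We put $\Pi_t=\mathrm{Cov}(\xi_t)$.

### 2.1 Mutual Information

Let $\hat\lambda^i_u=\mathbb E[\lambda^i_u\mid\mathcal Y_{u-}]$. The information formula for counting processes with feedback [8, 13] reads
$$I(\xi_{[0,t]};N_{(s,t]}\mid\mathcal Y_s)=\sum_i\int_s^t\mathbb E\big[\lambda^i_u\log\lambda^i_u-\hat\lambda^i_u\log\hat\lambda^i_u\big]du .$$
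The function $r\log r$ lies below its chord on $[\phi_0,\phi_1]$, so each integrand is at most $\mathbb E\chi(\hat\lambda^i_u)$. Concavity of $\chi$ and (1) then give
$$I(\xi_{[0,t]};N_{(s,t]}\mid\mathcal Y_s)\le MC\,(t-s). \tag{4}$$
Apart from causality, this is the only property of the neurons used in Theorem 1.

### 2.2 Comparison with Gaussian Sensors

The usual argument replaces a code by a Gaussian one with the same second moments. This does not increase the total information, but it may move information from one time to another. The next lemma respects the information at each step separately. Its proof combines the approach of Verdú and Guo to entropy inequalities [14] with a perturbation of a Gaussian optimiser, in the spirit of Liu and Viswanath [15].

**Lemma 1.** *Let $x_0\sim\mathcal N(0,\Sigma_0)$ and $x_k=Fx_{k-1}+w_k$ for $1\le k\le\ell$, with $F$ invertible and $w_k\sim\mathcal N(0,\Omega)$. Let $\mathcal Y_0\subset\dots\subset\mathcal Y_\ell$ be observations such that $\mathcal Y_0$ is independent of $x_0$, and $w_k$ is independent of $(x_{k-1},\mathcal Y_{k-1})$. Suppose that $r_k=I(x_k;\mathcal Y_k\mid\mathcal Y_{k-1})$ is finite, and put $\mathcal E_k=\mathbb E\,\mathrm{Cov}(x_k\mid\mathcal Y_k)$.*

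*Then there are matrices $\Sigma_1,\dots,\Sigma_\ell$ such that, with $P_k=F\Sigma_{k-1}F^\top+\Omega$,*
$$0\prec\Sigma_k\preceq P_k,\qquad \tfrac12\log\det(P_k\Sigma_k^{-1})\le r_k,\qquad \Sigma_k\preceq\mathcal E_k\qquad\text{for all }k.$$

*Proof.* By data processing, $I(x_k;\mathcal Y_k)\le r_1+\dots+r_k$. Hence the conditional entropies $h(x_k\mid\mathcal Y_k)$ are finite and $\mathcal E_k\succ0$.

Call $(P_k,\Sigma_k)_{k=1}^\ell$ a *schedule* if
$$P_k\succeq F\Sigma_{k-1}F^\top+\Omega,\qquad 0\prec\Sigma_k\preceq P_k. \tag{5}$$
Schedules form a convex set. Put $\rho_k=\frac12\log\det(P_k\Sigma_k^{-1})$. The *defect* of a schedule is the least $a\ge0$ such that
$$\Sigma_k\preceq(1+a)\mathcal E_k\quad\text{and}\quad\rho_k\le r_k+a\qquad\text{for all }k.$$

A bound on the defect bounds $\Sigma_k$ from above. It also bounds $\det\Sigma_k\ge e^{-2\rho_k}(\det F)^2\det\Sigma_{k-1}$ from below, and hence it bounds $\Sigma_k^{-1}$ and $P_k$. So the defect has compact sublevel sets, and some schedule minimises it. Suppose that this schedule has defect $a>0$. We use the given observations to find a direction in which the defect decreases.

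*A family of schedules.* For $s\ge0$ and an independent $Z\sim\mathcal N(0,\Lambda)$, write
$$\mathcal M_s(x\mid\mathcal Y;\Lambda)=\mathbb E\,\mathrm{Cov}\big(x\mid\mathcal Y,\ \sqrt s\,x+Z\big).$$
Using the minimising schedule for the noise covariances, define
$$P_k(s)=(1+s)\,\mathcal M_s(x_k\mid\mathcal Y_{k-1};P_k),\qquad \Sigma_k(s)=(1+s)\,\mathcal M_s(x_k\mid\mathcal Y_k;\Sigma_k).$$
These matrices are positive definite, and $\Sigma_0(s)=\Sigma_0$.

We claim that they satisfy (5). We have $\Sigma_k(s)\preceq P_k(s)$ because $\mathcal Y_k\supset\mathcal Y_{k-1}$ and $\Sigma_k\preceq P_k$. For the other inequality, write the noise of covariance $P_k$ as $FZ_1+Z_2+Z_3$, where the terms are independent, $\mathrm{Cov}\,Z_1=\Sigma_{k-1}$ and $\mathrm{Cov}\,Z_2=\Omega$. Revealing $\sqrt s\,x_{k-1}+Z_1$, $\sqrt s\,w_k+Z_2$ and $Z_3$ separately can only reduce the error. By independence of $w_k$,
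$$\mathcal M_s(x_k\mid\mathcal Y_{k-1};P_k)\succeq F\mathcal M_s(x_{k-1}\mid\mathcal Y_{k-1};\Sigma_{k-1})F^\top+\frac{\Omega}{1+s},$$
which proves the claim.

For $\bar s>0$ put
$$P_k'=\int_0^{\bar s}\frac{P_k(s)-P_k}{1+s}\,ds,\qquad \Sigma_k'=\int_0^{\bar s}\frac{\Sigma_k(s)-\Sigma_k}{1+s}\,ds .$$
By convexity, $(P_k+\theta P_k',\ \Sigma_k+\theta\Sigma_k')$ is a schedule for small $\theta>0$.

*Its covariances.* Let $\mu=\mathbb E[x_k\mid\mathcal Y_k]$ and $Z\sim\mathcal N(0,\Sigma_k)$. The estimator $\big(\mu+\sqrt s(\sqrt s\,x_k+Z)\big)/(1+s)$ has error covariance $(\mathcal E_k+s\Sigma_k)/(1+s)^2$. Therefore $\Sigma_k(s)-\Sigma_k\preceq(\mathcal E_k-\Sigma_k)/(1+s)$. Integrating, and writing $\theta'=\theta\bar s/(1+\bar s)$, we get
$$\Sigma_k+\theta\Sigma_k'\preceq(1-\theta')\Sigma_k+\theta'\mathcal E_k\preceq\big(1+(1-\theta')a\big)\mathcal E_k. \tag{6}$$

*Its rates.* The I-MMSE identity [16] states that
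$$\frac{d}{ds}I(x;\sqrt s\,x+Z\mid\mathcal Y)=\tfrac12\operatorname{Tr}\big(\Lambda^{-1}\mathcal M_s(x\mid\mathcal Y;\Lambda)\big).$$
Hence
$$\frac12\int_0^{\bar s}\Big[\operatorname{Tr}(\Lambda^{-1}\mathcal M_s)-\frac n{1+s}\Big]ds=h\big(x+Z/\sqrt{\bar s}\mid\mathcal Y\big)-h(Z)+\frac n2\log\frac{\bar s}{1+\bar s}.$$
For $x=x_k$ the right side tends to $h(x\mid\mathcal Y)-h(Z)$ as $\bar s\to\infty$. Indeed, $x$ is a nondegenerate Gaussian, and $I(x+Z/\sqrt{\bar s};\mathcal Y)\to I(x;\mathcal Y)$ by data processing and lower semicontinuity.

Apply this to $(\mathcal Y_{k-1},P_k)$ and to $(\mathcal Y_k,\Sigma_k)$, and subtract:
$$\tfrac12\operatorname{Tr}(P_k^{-1}P_k')-\tfrac12\operatorname{Tr}(\Sigma_k^{-1}\Sigma_k')\longrightarrow r_k-\rho_k .$$
The left side is the derivative of $\rho_k$ in $\theta$ at $\theta=0$. Fix $\bar s$ so that it is at most $r_k-\rho_k+a/2$ for every $k$. The perturbed rates are then at most
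$$(1-\theta)\rho_k+\theta(r_k+a/2)+O(\theta^2)\le r_k+a-\theta a/2+O(\theta^2).$$
Together with (6), this contradicts minimality. So $a=0$.

Finally, run the Kalman filter with measurement precisions $\Sigma_k^{-1}-P_k^{-1}$. By monotonicity, its prior and posterior covariances are at most $P_k$ and $\Sigma_k$. Its rates are at most $\rho_k$, since $\log\det(I+GP)$ increases with $P$ for fixed $G\succeq0$. Its covariances satisfy the first relation in (5) with equality, as required. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $x_k=\xi_{k\delta}$, with
$$\delta=T/\ell,\qquad F=e^{A\delta},\qquad \Omega=\int_0^\delta e^{As}De^{A^\top s}ds. \tag{7}$$
By (4), $r_k\le MC\delta$. We have $\Sigma_k\preceq\Pi_{k\delta}$ and $\det\Sigma_k\ge e^{2\delta(\operatorname{Tr}A-MC)}\det\Sigma_{k-1}$. So $\Sigma_k$ and $\Sigma_k^{-1}$ are bounded uniformly in $\delta$.

Put $\Delta_k=(P_k-\Sigma_k)/\delta\succeq0$. The inequality $1-1/p\le\log p$ gives $\operatorname{Tr}(P_k^{-1}\Delta_k)\le2MC$, so $\Delta_k$ is bounded as well. Also
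$$\frac{\Sigma_k-\Sigma_{k-1}}\delta=A\Sigma_{k-1}+\Sigma_{k-1}A^\top+D-\Delta_k+O(\delta).$$
Along a subsequence $\delta\to0$, the linear interpolants of $\Sigma_k$ converge uniformly to a path $\Sigma_t$, and the step functions $\Delta_k$ converge weak-* to some $\Delta_t\succeq0$. The limit satisfies (2) with $G_t=\Sigma_t^{-1}\Delta_t\Sigma_t^{-1}$ and $c=MC$.

If $t'$ is the first grid point at or after $t$, predicting from time $t$ gives $\mathcal E_{t'}\preceq\mathcal E_t+O(\delta)I$. Hence $\Sigma_t\preceq\mathcal E_t$. The bound on the cost follows from (3). ∎

The same proof applies to vector white Gaussian channels with feedback and total input power at most $2c$ at each time, since these satisfy (4) with rate $c$ [17]. There the input $G_t^{1/2}(X_t-\mathbb E[X_t\mid\mathcal Y_t])$ realises any admissible path. So the conclusion of Theorem 1 is the strongest that follows from (4), in every dimension.

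## 3 Optimal Neural Codes for Control and Estimation

Can neurons that see only the present state reach this bound? The sensor in (2) changes with time, and its information rate counts only what the controller does not already know. A tuning curve knows neither the time nor the controller's estimate. We show that in high dimension both obstacles can be removed, the first by movement and the second by random binning. We then show that a passive observer cannot in general remove the first.

### 3.1 Reaching the Bound with Fixed Tuning Curves

**Theorem 2.** *Fix $T$, $K\ge1$, the constants $\phi_0,\phi_1,\bar\phi$, and $\varepsilon>0$. There is $n_0$ with the following property. Suppose that $n\ge n_0$, that $n/K\le M\le Kn$, that $\|B\|\ge1/K$, and that*
$$A,\ B,\ D,\ \Sigma_0,\ \Sigma_0^{-1},\ Q_t,\ Q_f,\ R_t,\ R_t^{-1}$$
*have operator norm at most $K$. Then there are tuning curves with values in $\{\phi_0,\phi_1\}$, satisfying (1) at every state, and a deterministic controller, such that*
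$$J\le J_0+V(MC)+\varepsilon n .$$

By Theorem 1, the optimal cost over tuning codes and the optimal cost over general codes are therefore both $J_0+V(MC)+o(n)$. If $\int_0^T\operatorname{Tr}\Theta_t\,dt$ is of order $n$, then so is $V(MC)$, because admissible paths are bounded and satisfy $\log\det\Sigma_t\ge-O(n)$.

The construction uses the Poisson functional representation of Li and El Gamal [18], a stability estimate of the kind found in [19], and the binning idea of Wyner and Ziv [20]. Sahai and Mitter [21] used the plant to carry signals from a controller to its sensor. Here the signal is the time.

*Proof.* Consider any sequence of such problems with $n\to\infty$, and let $\varepsilon<1$. It suffices to achieve $J_0+V(MC)+O(\varepsilon n)+o(n)$. Constants in $O(\cdot)$ depend only on $K$, $T$ and the firing rates, unless a subscript says otherwise. We choose a step $\delta=T/\ell$ depending on $\varepsilon$, and then let $n\to\infty$. The code is drawn at random, and we bound the cost averaged over the draw. Some realisation then does at least as well.

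**Step 1: the target measurements.** Take a path admissible at rate $MC$ whose cost is within $1$ of $V(MC)$, and replace it by $(1-\varepsilon)\Sigma_t+\varepsilon\Pi_t$. This multiplies the term $\Sigma G\Sigma$ in (2) by $1-\varepsilon$. It also increases $\Sigma_t$, since $\Sigma_t\preceq\Pi_t$. So the new path, still called $\Sigma$, is admissible at rate $(1-\varepsilon)MC$. Its cost has grown by $O(\varepsilon n)$, and $\|\Sigma_t^{-1}\|=O(1/\varepsilon)$.

Let $t_k=k\delta$, let $F$ and $\Omega$ be as in (7), and put $P_0=\Sigma_0$ and $P_k=F\Sigma_{t_{k-1}}F^\top+\Omega$. If $P(t)$ solves (2) with $G=0$, starting from $\Sigma_{t_{k-1}}$, then $P(t)\succeq\Sigma_t$ and
$$\frac d{dt}\log\det\big(P(t)\Sigma_t^{-1}\big)=\operatorname{Tr}\big(D(P(t)^{-1}-\Sigma_t^{-1})\big)+\operatorname{Tr}(G_t\Sigma_t)\le2(1-\varepsilon)MC .$$
Diagonalise simultaneously, suppressing the index $k$ on the right:
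$$P_k=\Psi\Psi^\top,\qquad \Sigma_{t_k}=\Psi(I+\Gamma)^{-1}\Psi^\top,\qquad \Gamma=\operatorname{diag}(\gamma_i)\succeq0 .$$
The matrices $\Psi$, $\Psi^{-1}$ and $\Gamma$ have norm $O_\varepsilon(1)$. With $\beta_i=\frac12\log(1+\gamma_i)$ and $\tau_i=\gamma_i/(1+\gamma_i)$, we have
$$\sum_i\beta_i\le(1-\varepsilon)MC\delta,\qquad \tau_i\le\min(1,2\beta_i),\qquad \gamma_i=O_\varepsilon(\beta_i). \tag{8}$$
During $[t_k,t_{k+1})$ the population will imitate a measurement of $\Gamma^{1/2}\Psi^{-1}\xi_{t_k}$ in standard Gaussian noise.

**Step 2: the tuning curves.** Put $b=n^{1/20}$. Divide each step into $\lfloor n^{1/10}\rfloor$ *slots* of length $\eta$, so that $b\to\infty$ and $\eta b\to0$. Removing a time $\eta^2$ from each end of a slot leaves its *window*.

In each step, pack the coordinates greedily into *groups* $a$ with $\sum_{i\in a}\beta_i\le b$. By (8) there are at most $(1-\varepsilon+o(1))MC\delta/b$ groups. Split the neurons into *modules* of size
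$$m=\lceil(1+\varepsilon)b/(C\eta)\rceil=o(n).$$
A step contains $(1+o(1))MC\delta/((1+\varepsilon)b)$ pairs of a slot and a module. Since $(1-\varepsilon)(1+\varepsilon)<1$, each group can be given its own pair. If the window of group $a$ starts at time $s$, let $H_a$ consist of the rows in $a$ of $\Gamma^{1/2}\Psi^{-1}e^{-A(s-t_k)}$.

Let $\bar q=(\bar\phi-\phi_0)/(\phi_1-\phi_0)$. Choose $q\in(0,\bar q)$ so that $C_q=\chi\big(\phi_0+q(\phi_1-\phi_0)\big)$ satisfies
$$(1+\varepsilon)C_q\ge(1+3\varepsilon/4)C .$$
Independently for every group in every step, draw a Poisson process $\{(y_j,u_j)\}$ of unit intensity on $\mathbb R^a\times(0,\infty)$. Give each point a *word* of $m$ independent Bernoulli$(q)$ letters. With $p$ the standard normal density on $\mathbb R^a$, define the *label* of $z\in\mathbb R^a$ by
$$j(z)=\operatorname*{argmin}_j\ u_j/p(y_j-z),$$
with ties broken by a fixed rule. For fixed $z$, the mapping theorem for Poisson processes shows that $y_{j(z)}-z$ is standard normal and that the minimum is a standard exponential variable.

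Choose a unit vector $u_*$ with $|Bu_*|\ge1/K$, and put $v=Bu_*/|Bu_*|^2$. At a state $x$, the neurons interpret $n^{-1/4}v^\top x$ as a time. If this time lies in a slot, each module serving a group $a$ in that slot displays the word of $j(H_ax)$. That is, a neuron fires at rate $\phi_1$ for the letter $1$ and at rate $\phi_0$ for the letter $0$. A word with more than $\bar qm$ ones is displayed as all zeros. In every other case the rate is $\phi_0$. These are fixed functions of $x$, and they satisfy (1).

**Step 3: the controller.** The controller keeps estimates $\hat\mu_k$ of $\xi_{t_k}$, computed from spikes before $t_k$, with $\hat\mu_0=0$. On $[t_k,t_{k+1})$ it applies
$$U_t=-L_t(\bar X_t+\hat\mu_k)+\alpha_tu_*,\qquad \alpha_t=n^{1/4}-v^\top\big(A\bar X_t-BL_t(\bar X_t+\hat\mu_k)\big). \tag{9}$$
The scalar $\alpha_t$ is chosen so that $v^\top\bar X_t=n^{1/4}t$.

To decode group $a$, the controller forms the prediction $\hat z=H_a\bar X_s+(\Gamma^{1/2}\Psi^{-1}\hat\mu_k)_a$. Let $\tilde p$ be the density of $\mathcal N(0,I+\Gamma_a)$. The *correction* of point $j$ is $\Gamma_a^{1/2}(I+\Gamma_a)^{-1}(y_j-\hat z)$. The point is a *candidate* if its correction has squared norm at most $3b$ and
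$$u_j\le e^{(1+\varepsilon/4)b}\,\tilde p(y_j-\hat z). \tag{10}$$

Let $o_i\in\{0,1\}$ record whether neuron $i$ of the module spikes in the window. Let $\pi_0$ and $\pi_1$ be its laws at the constant rates $\phi_0$ and $\phi_1$. The *score* of a word $w$ is
$$\sum_{i=1}^m\log\frac{\pi_{w_i}(o_i)}{(1-q)\pi_0(o_i)+q\pi_1(o_i)} .$$
If exactly one candidate scores at least $(1+\varepsilon/2)b$, let $\hat d_a$ be its correction. Otherwise let $\hat d_a=0$. At the end of the step, set
$$\hat\mu_{k+1}=F(\hat\mu_k+\Psi\hat d).$$
Since $|\hat d|^2=O(n)$, the quantities $|\hat\mu_k|^2$, $|\bar X_t|^2$, $\alpha_t^2$ and $|U_t|^2$ are surely $O_{\varepsilon,\delta}(n)$.

The time read by the neurons is $t+n^{-1/4}v^\top\xi_t$. We have $\mathbb E\sup_t|v^\top\xi_t|=O(1)$ and $n^{1/4}\eta^2\to\infty$. So with probability $1-o(1)$ the neurons read the correct slot throughout every window.

Compare this system with the one in which the neurons are told the true time, driven by the same randomness. On the event just described, the two have the same spikes in all windows, and hence the same controls. In either system the complementary event contributes $o(n)$ to the expected integral in (3), by the sure bounds and $\mathbb E|\xi_t|^4=O(n^2)$. We may therefore analyse the system with the true time. In it, **the path of $X$ during a step is independent of the points and words drawn for that step**.

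**Step 4: an ideal filter.** Call $j^*=j(H_aX_s)$ the true label of group $a$, and put $g_a=y_{j^*}-H_aX_s$. The resulting vector $g\in\mathbb R^n$ is standard normal, independently of $\xi$ and of all earlier steps. Let
$$\zeta_a=\Big(\Psi^{-1}\int_{t_k}^se^{-A(r-t_k)}D^{1/2}dW_r\Big)_a ,$$
where $s$ depends on $a$. The vector $\zeta$ is a Wiener integral over one step, with an integrand of norm $O_\varepsilon(1)$. So both $\zeta$ and $\Gamma^{1/2}\zeta$ have covariance at most $\kappa I$, where $\kappa=O_\varepsilon(\delta)$.

A filter that is given all true labels has $\mu_0=0$ and, with $e_k=\xi_{t_k}-\mu_k$,
$$x=\Psi^{-1}e_k+\zeta,\qquad d=\Gamma^{1/2}(I+\Gamma)^{-1}(g+\Gamma^{1/2}x),\qquad \mu_{k+1}=F(\mu_k+\Psi d).$$
All these variables are centred and jointly Gaussian. Without $\zeta$ this is the Kalman filter of Step 1, whose error has covariance $P_k$.

The terms $\Gamma^{1/2}\zeta$ enter exactly as the noises $g$ do. They are independent across steps, and their covariances are at most $\kappa$ times those of $g$. The part of $e_k$ that they produce therefore has covariance at most $\kappa P_k$. Hence
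$$\mathrm{Cov}(e_k)\preceq(1+\sqrt\kappa)^2P_k. \tag{11}$$
Fix $\delta\le\varepsilon^2$ so small that $(1+\sqrt\kappa)^2+\kappa\le1+\varepsilon/8$. Since $\zeta$ is independent of $e_k$, we obtain $\mathrm{Cov}(x)\preceq(1+\varepsilon/8)I$.

**Step 5: the decoder follows the ideal filter.** We show by induction over the finitely many steps that
$$\mathbb E|\mu_k-\hat\mu_k|^2=o(n). \tag{12}$$
Assume this at step $k$, and put $x'=\Psi^{-1}(\mu_k-\hat\mu_k)$. Then $g$ is independent of $(x,x')$, and
$$y_{j^*}-\hat z=\big(g+\Gamma^{1/2}(x+x')\big)_a .$$

For each group let
$$\nu_a=\eta\int_{\text{window of }a}\mathbb E|H_a(AX_t+BU_t)|^2dt .$$
Within a slot, the $H_a$ are disjoint sets of rows of one bounded matrix. Hence $\sum_a\nu_a=O_{\varepsilon,\delta}(\eta n)=o(n/b)$. By this and the induction hypothesis, all but $o(n/b)$ groups satisfy, uniformly,
$$\nu_a=o(1),\qquad \mathbb E|x_a'|^2=o(b).$$
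We show that each such group is decoded correctly with probability $1-o(1)$, uniformly in the group.

*(i) The label stays constant.* Condition on the path $z_t=H_aX_t$ in the window. Let $p_-(y)=\inf_tp(y-z_t)$ and $p_+(y)=\sup_tp(y-z_t)$, with integrals $I_-$ and $I_+$.

A point $(y,u)$ is the label throughout if no other point has $u'/p_+(y')\le u/p_-(y)$. At most one point has this property. By the Mecke formula, one exists with probability
$$\iint e^{-uI_+/p_-(y)}\,du\,dy=I_-/I_+ .$$
Let $r=\sup_t|z_t-z_s|$ and $\vartheta=\mathbb E_Z\sup_t|Z^\top(z_t-z_s)|$, where $Z$ is standard normal. Then $r\le2\vartheta$. At $y=z_s+Z$,
$$p(y-z_t)/p(y-z_s)=\exp\big(Z^\top(z_t-z_s)-|z_t-z_s|^2/2\big).$$
Jensen's inequality gives $I_-\ge e^{-\vartheta-r^2/2}$. Gaussian concentration for an $r$-Lipschitz function gives $I_+\le e^{\vartheta+r^2/2}$. Averaging over the path and using Doob's inequality,
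$$\mathbb E\vartheta\le\sqrt{\nu_a}+2\sqrt{\eta\operatorname{Tr}(H_aDH_a^\top)}=o(1)+O_\varepsilon(\sqrt{\eta b})=o(1).$$
So the label is constant with probability $1-o(1)$.

*(ii) The true label is a candidate.* With $\mathsf e$ a standard exponential variable,
$$\log\frac{u_{j^*}}{\tilde p(y_{j^*}-\hat z)}=\log\mathsf e+\sum_{i\in a}\beta_i+\frac12\sum_{i\in a}\tau_i\big[(x_i+x_i')^2-g_i^2\big]+\sum_{i\in a}\frac{\sqrt{\gamma_i}}{1+\gamma_i}\,g_i(x_i+x_i').$$
By (8), $\sum_{i\in a}\tau_i\le2b$. The Gaussian quadratic forms $\sum\tau_ix_i^2$ and $\sum\tau_ig_i^2$ have variance $O(b)$. The mean of the first is at most $(1+\varepsilon/8)\sum\tau_i$, and the mean of the second is $\sum\tau_i$. Including $x'$ changes the first by $o(b)$ in probability. The last sum is centred and has variance $O(b)$.

The whole expression is thus at most $(1+\varepsilon/8)b+o(b)$ in probability. So (10) holds with probability $1-o(1)$.

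The correction of $j^*$ is $d_a+(\tau_ix_i')_{i\in a}$. The Gaussian vector $d_a$ has covariance at most $(1+\varepsilon/8)\operatorname{diag}(\tau_i)$. So the squared norm of the correction is at most $3b$ with probability $1-o(1)$. We also record that $\mathbb E|d_a|^4=O(b^2)$ for every group.

*(iii) The true word scores high.* Consider the outputs $o_i$ that would result from displaying the true word, unaltered, throughout the window. By (i) and $q<\bar q$, they equal the actual outputs with probability $1-o(1)$.

For these outputs, the true score is a sum of $m$ independent terms with mean $\eta(C_q+o(1))$ and second moment $O_\varepsilon(\eta)$. Its mean is at least $(1+3\varepsilon/4-o(1))b$, and its variance is $O_\varepsilon(b)$. It exceeds the threshold with probability $1-o(1)$.

*(iv) No other candidate does.* The prediction $\hat z$ is independent of the points. So the expected number of points satisfying (10) is $e^{(1+\varepsilon/4)b}$. Given the points and the outputs in (iii), every other word still has independent Bernoulli$(q)$ letters, and so $\mathbb E\,e^{\text{score}}=1$. By Markov's inequality and a union bound, the probability that another candidate reaches the threshold is at most $e^{-\varepsilon b/4}$.

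It remains to add up the errors. For a correctly decoded group, $|\hat d_a-d_a|\le|x_a'|$. For any group, the event of incorrect decoding contributes at most $O(b)\sqrt{\mathbb P(\text{incorrect})}$ to $\mathbb E|\hat d_a-d_a|^2$. There are $O(n/b)$ groups, of which $o(n/b)$ are exceptional. Hence $\mathbb E|\hat d-d|^2=o(n)$, which gives (12) at step $k+1$.

**Step 6: the cost.** By (9),
$$U_t+L_tX_t=L_t(\xi_t-\hat\mu_k)+\alpha_tu_* .$$
The process $\bar X$ solves a linear equation with bounded coefficients. So $\alpha_t$ is a deterministic term of size $O(n^{1/4})$, plus finitely many inner products of the $\hat\mu_k$ with bounded deterministic vectors. We have $\|\mathrm{Cov}(\mu_k)\|=O(1)$, and so (12) gives $\mathbb E\alpha_t^2=o(n)$.

For $t\in[t_k,t_{k+1})$ we have $\mathbb E|\xi_t-\xi_{t_k}|^2=O(\delta n)$. Moreover, $\dot\Sigma_t$ has trace norm $O(n)$, because $\operatorname{Tr}(\Sigma_t G_t\Sigma_t)\le2MC\|\Sigma_t\|$. So $P_k-\Sigma_t$ has trace norm $O(\delta n)$. Inserting these bounds, (11) and (12) into (3) gives
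$$J\le J_0+\int_0^T\operatorname{Tr}(\Theta_t\Sigma_t)\,dt+O(\varepsilon n)+o(n).$$
By Step 1, this proves the theorem. ∎

### 3.2 The Trade-off Between Early and Late Precision

We now take $U=0$ and the stationary Ornstein–Uhlenbeck stimulus
$$dX_t=-\omega X_t\,dt+\sqrt{2\omega}\,dW_t,\qquad X_0\sim\mathcal N(0,I),\qquad\omega>0. \tag{13}$$
With fixed tuning curves, the spikes are stationary too. If the first second of spikes gives a good estimate, then every second does. For a slow stimulus, later spikes must then partly repeat earlier ones.

This is the obstruction known from multiple-description coding. We adapt the auxiliary-noise argument of Ozarow [22], in the layered form due to Tian, Mohajer and Diggavi [23], by using whole stationary processes as the auxiliary variables.

**Theorem 3.** *Let the stimulus (13) be observed passively through any tuning code with $M$ neurons, and put $\sigma(t)=\operatorname{Tr}(\mathcal E_t)/n$. Let $0<t_1\le\dots\le t_\ell$ be integer multiples of a common unit, and let $0=s_0<s_1<\dots<s_\ell$. Then*
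$$\sum_{j=1}^\ell\frac1{t_j}\log\frac{(1+s_j)\big(1+s_{j-1}\sigma(t_j)\big)}{(1+s_{j-1})\big(1+s_j\sigma(t_j)\big)}\le\frac{2MC}n. \tag{14}$$

*Proof.* Extend the stimulus and the spikes to a stationary process on the whole line. Let $Z^1,\dots,Z^\ell$ be independent copies of $X$, and put $Y^j=\sqrt{s_j-s_{j-1}}\,X+Z^j$. Let $\mathcal G_j$ be generated by the entire paths of $Y^1,\dots,Y^j$, and define
$$\psi_j(t)=I(X;N_{(0,t]}\mid\mathcal G_j).$$
By (4), $\psi_0(t)\le MCt$.

Given $X$, the spikes in disjoint intervals are independent of one another and of $\mathcal G_\ell$. If $\upsilon$ is the common unit, the chain rule therefore gives
$$\psi_j(t+\upsilon)-\psi_j(t)=\psi_j(\upsilon)-I(N_{(0,t]};N_{(t,t+\upsilon]}\mid\mathcal G_j).$$
By stationarity this is nonincreasing in $t$. Hence $\psi_j(t)/t$ is nonincreasing on the multiples of $\upsilon$. Telescoping yields
$$\sum_{j=1}^\ell\frac{\psi_{j-1}(t_j)-\psi_j(t_j)}{t_j}\le\frac{\psi_0(t_1)}{t_1}\le MC. \tag{15}$$

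The chain rule also gives
$$\psi_{j-1}(t)-\psi_j(t)=I(Y^j;N_{(0,t]}\mid\mathcal G_{j-1})\ge h(Y^j_t\mid\mathcal G_{j-1})-h(Y^j_t\mid\mathcal G_{j-1},N_{(0,t]}).$$
The processes $X,Z^1,\dots,Z^\ell$ have the same temporal covariance. So, given $\mathcal G_{j-1}$, the vector $X_t$ is Gaussian with covariance $I/(1+s_{j-1})$. The first entropy therefore equals
$$\frac n2\log\Big(2\pi e\,\frac{1+s_j}{1+s_{j-1}}\Big).$$
Combining the estimate from the spikes linearly with $Y^1_t,\dots,Y^{j-1}_t$ gives a mean squared error of $\sigma(t)/(1+s_{j-1}\sigma(t))$ per coordinate. By the maximum entropy property of the Gaussian, the second entropy is at most
$$\frac n2\log\Big(2\pi e\,\frac{1+s_j\sigma(t)}{1+s_{j-1}\sigma(t)}\Big).$$
Substitution in (15) proves (14). ∎

To compare control and estimation on equal terms, we add the control $U_t\,dt$ to (13) and judge the passive observer by the controller's own weights $\Theta_t$.

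**Corollary 1.** *Let $T\ge10$ be an integer and let $0<\omega\le e^{-T}$. Take $R_t=e^tI$, $Q_t=2\omega e^tI$ and $Q_f=e^TI$, so that $\Theta_t=e^tI$. For all large $n$, a tuning code with $M=\lceil n/(2C)\rceil$ neurons and a controller achieve*
$$\int_0^T\operatorname{Tr}(\Theta_t\mathcal E_t)\,dt\le J-J_0\le(T+3)n .$$
*Any passive tuning code with $\int_0^T\operatorname{Tr}(\Theta_t\mathcal E_t)\,dt\le(T+3)n$ has at least*
$$\frac n{2C}\Big(1-\frac1T\Big)\log\frac{T+1}{k_0+1}$$
*neurons, where $k_0=\lceil\log(2T(T+3))\rceil$. The ratio of the two population sizes is thus at least $(1-o(1))\log T$ as $T\to\infty$.*

*Proof.* The Riccati equation has the solution $S_t=e^tI$. The choice $G_t=\Sigma_t^{-1}$ is admissible at rate $MC$ and gives $\Sigma_t\preceq(e^{-t}+2\omega)I$. Hence $V(MC)\le(T+2)n$. The first claim follows from Theorem 2 and (3).

For a passive code, $\sigma$ is nonincreasing by stationarity. So $(e^t-1)\sigma(t)\le T+3$, and $\sigma(t)\le2(T+3)e^{-t}$ for $1\le t\le T$. Apply (14) with
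$$s_j=e^j-1,\qquad t_j=j+k_0,\qquad \ell=T-k_0 .$$
Then $s_j\sigma(t_j)\le1/T$, so the $j$-th term is at least $(1-1/T)/(j+k_0)$. Summing over $j$ gives the bound. ∎

A gap of order $n$ remains when the weights are constant. Take $T=4$, $R_t=Q_f=I$ and $Q_t=(1+2\omega)I$, so that $\Theta_t=I$. Give both the controller and the observer $M=\lceil n/(2C)\rceil$ neurons. As above, control achieves
$$(J-J_0)/n\le1-e^{-4}+8\omega+o(1).$$

For the observer, (14) with $\ell=1$ and $s_1\to\infty$ gives $\sigma(t)\ge e^{-t}-o(1)$. Next take $t_1=t$, $t_2=2t$, $s_1=e^t$ and $s_2\to\infty$. At $\sigma(t)=e^{-t}$ and $\sigma(2t)=e^{-2t}$, the left side of (14) equals $1+t^{-1}\log\cosh(t/2)>1$. It is continuous and decreasing in both errors.

So there is an absolute constant $c_0>0$ such that, for large $n$ and every $t\in[1,2]$, either $\sigma(t)\ge e^{-t}+c_0$ or $\sigma(2t)\ge e^{-2t}+c_0$. It follows that
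$$\int_0^4\sigma(t)\,dt\ge1-e^{-4}+c_0-o(1).$$
For large $n$ this exceeds the controller's excess cost per coordinate whenever $\omega<c_0/8$.

## 4 Conclusion and Discussion

For large linear systems under the assumptions of Theorem 2, the search over all tuning curves and all controllers reduces, to leading order, to the deterministic problem (2). The neurons enter only through their total capacity $MC$, and the task enters only through the weights $\Theta_t$. Memory in the neurons and feedback to them improve the cost by at most $o(n)$. The controller is certainty equivalent, apart from a movement in one direction whose cost is $o(n)$.

That movement gives a reason for control and estimation to differ which is distinct from the two found in [1], namely the horizon and the anisotropy of the cost. Those two can be absorbed by giving the estimator the weights $\Theta_t$. The gap in Corollary 1 remains after this is done, and it holds for every passive choice of tuning curves. An agent that acts can make fixed neurons report something new at each moment, whereas a passive observer of a stationary stimulus receives stationary spikes.

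The lower bounds hold in every dimension, but the matching construction is asymptotic, and its random tuning curves are not proposed as a model of real ones. The gap concerns finite horizons and neurons with no other access to time. We have not shown that the factor $\log T$ is sharp. The exact optimum for a passive observer over a finite horizon, and the exact control cost in low dimension, are not determined here.
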